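# Conserving All Randomness in Bounded Expected Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when an i.i.d. process with a known distribution on a finite alphabet can be converted exactly into another, with efficiency 1, by a protocol whose state occupies a bounded expected number of bits. This is possible if and only if two invariants of the distributions agree: a mean and a covariance formed from the logarithms of the probabilities, regarded as vectors over the rationals. These are the first two in an infinite sequence of invariants. If exactly the first $\kappa$ agree and $\alpha\ge1$, then efficiency 1 is compatible with a return time of finite $\alpha$th moment if and only if $\kappa>2\alpha-1$. It follows that restart protocols need four invariants to agree in order to run in bounded expected memory, where general protocols need two. We count only the state carried between steps, not the cost of computing a transition.

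## 1. Introduction

A device that draws on one random source and must supply another has two things to economize: the entropy it discards and the state it keeps. Kozen and Soloviev [10] gave a coalgebraic model in which the two can be compared. The *efficiency* of a protocol is the long-run ratio of entropy produced to entropy consumed. Their finite-state protocols approach efficiency 1 as the state space is enlarged, and their serial protocols attain it by using more and more memory as they run.

In this paper we determine when neither resource has to be given up. For a distribution $\mu$ and a $\mathbb Q$-linear map $\varphi:\mathbb R\to\mathbb R$, write
$$\mu[\varphi]=\sum_a\mu(a)\,\varphi(-\ln\mu(a)),\qquad \mu[\varphi^2]=\sum_a\mu(a)\,\varphi(-\ln\mu(a))^2 .$$
When $\varphi$ is the identity, $\mu[\varphi]$ is the entropy $H(\mu)$. Throughout, $\mu$ and $\nu$ are known, strictly positive distributions on finite alphabets of at least two letters.

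**Theorem 1.1.** *The following are equivalent.*

1. *Some reduction from $\mu$ to $\nu$ has efficiency 1 and bounded expected memory.*
2. *Some reduction from $\mu$ to $\nu$ has efficiency 1, and every moment of its memory is bounded.*
3. *Every $\mathbb Q$-linear $\varphi$ with $\mu[\varphi]=0$ satisfies*
$$\nu[\varphi]=0,\qquad \frac{\mu[\varphi^2]}{H(\mu)}=\frac{\nu[\varphi^2]}{H(\nu)}.\tag{1.1}$$

For example, a fair coin and a fair three-sided die fail the test: take $\varphi(\ln2)=0$ and $\varphi(\ln3)=1$. The distribution $(\frac12,\frac13,\frac16)$ passes it with the target that has two letters of probability $\frac18$, six of probability $\frac1{18}$, twelve of probability $\frac1{36}$ and six of probability $\frac1{72}$.

Condition (1.1) says that two analytic functions attached to $\mu$ and $\nu$ agree to second order. Let $\kappa\in\{0,1,\dots,\infty\}$ be the exact order to which they agree (§2.4). This number also governs how quickly a protocol can return to a state.

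**Theorem 1.2.** *For real $\alpha\ge1$, the following are equivalent.*

1. *Some reduction from $\mu$ to $\nu$ with efficiency 1 has a reachable state whose return time has finite $\alpha$th moment.*
2. *Some restart protocol reduces $\mu$ to $\nu$ with efficiency 1, and its round length has finite $\alpha$th moment.*
3. $\kappa>2\alpha-1$.

Thus efficiency 1 can be attained

- in bounded expected memory if and only if $\kappa\ge2$;
- in bounded expected memory by a restart protocol if and only if $\kappa\ge4$;
- with finitely many states only if $\kappa=\infty$.

Every value of $\kappa$ occurs, and the second pair above has $\kappa=2$. Since $\kappa$ is symmetric in $\mu$ and $\nu$, conversions of the first two kinds exist in one direction exactly when they exist in the other.

In §3 we prove the necessary conditions and show how to obtain a protocol from an integer solution of a balance equation. In §4 we construct the reductions. For Theorem 1.1 we start from an approximate solution, which makes a small error at every output letter. Correcting all past errors would require the whole history. We correct only a sparse random sample of them, weighted so that the equation holds exactly.

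### 1.1 Related Work

The model, restart protocols, and the question of state versus entropy loss come from [10]. Efficiency tending to 1 goes back to Elias [5], Knuth and Yao [9], and Han and Hoshi [6].

For a fair-bit source and rational targets, Draper and Saad [2] achieve loss $\varepsilon$ per sample with $O(\log(1/\varepsilon))$ bits of state. In [3] they prove lower bounds of this order by studying cycles of the state graph. The first step of our Lemma 3.1 is their observation that a cycle cannot gain information. Their bounds concern the number of states, so they do not apply to an infinite state space of bounded expected memory.

Related invariants appear in ergodic theory, for codes that produce one output letter per input letter. These include Parry's obstructions to finite expected code length [13], Tuncel's $\beta$-function [15], and the informational variance, which Harvey and Peres [7] showed to be invariant when the code length has a finite moment of order $1/2$. We treat probabilities as elements of a free abelian group, as Marcus and Tuncel [11] do.

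Three ingredients of our constructions have classical antecedents. The tokens of §3.2 are modeled on the positive intertwining in Parry's finite equivalence theorem [12] and resemble Duda's asymmetric numeral systems [4]. The thinning in §4.2 is a form of Russian roulette from Monte Carlo simulation [8]. The matching in §4.4 is a two-sided version of the filling scheme of Chacon and Ornstein [1] and Rost [14].

## 2. Definitions

Let $\Sigma$ and $\Gamma$ be the alphabets of $\mu$ and $\nu$. We extend both distributions multiplicatively to words, and put $\ell(x)=-\ln\mu(x)$ for $x\in\Sigma^*$ and $\ell(y)=-\ln\nu(y)$ for $y\in\Gamma^*$. The symbols $c,C$ denote positive constants that may change from line to line.

### 2.1 Protocols and Reductions

Following [10], a *protocol* is a map $\delta:S\times\Sigma\to S\times\Gamma^*$ with a start state, where $S$ is countable. In each step it reads a letter, emits a word and changes state. It is a *reduction from $\mu$ to $\nu$* if, on i.i.d. input with law $\mu$, each $y\in\Gamma^*$ is a prefix of the output with probability $\nu(y)$. Unlike [10], we do not require the expected wait for the next output letter to be bounded uniformly over the states.

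The states $\sigma_0,\sigma_1,\dots$ form a Markov chain. Return times refer to this chain.

### 2.2 Restart Protocols

A prefix code is *exhaustive* if its words have total probability 1. A *restart protocol* is given by an exhaustive prefix code $A\subseteq\Sigma^+$ and a map $A\to\Gamma^*$. In each round it reads a codeword and emits the image. Its states are the proper prefixes of codewords.

### 2.3 Efficiency and Memory

Let $O_n$ be the number of letters emitted in the first $n$ steps. A reduction has *efficiency 1* if $O_nH(\nu)/(nH(\mu))\to1$ in probability.

A protocol has *bounded expected memory* if its states can be named by distinct binary strings so that $\sup_n\mathbb E|\sigma_n|<\infty$. Higher moments are treated in the same way. Distinct names satisfy $\sum_s4^{-|s|}\le2$, so every distribution $\pi$ on $S$ has
$$H(\pi)\le(\ln4)\sum_s\pi(s)|s|+\ln2.\tag{2.1}$$
In particular, bounded expected memory implies bounded stored entropy in the sense of [10].

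### 2.4 Order of Contact

Let $W_\mu$ and $W_\nu$ be the subgroups of $\mathbb R$ generated by the values of $\ell$ on $\Sigma$ and on $\Gamma$. Their sum $W$ is free abelian of finite rank. We call its elements *levels*. For $\varphi\in\operatorname{Hom}(W,\mathbb C)$, put
$$P(\varphi)=\sum_{a\in\Sigma}\mu(a)e^{-\varphi(\ell(a))},\qquad Q(\varphi)=\sum_{b\in\Gamma}\nu(b)e^{-\varphi(\ell(b))}.$$
Let $\iota:W\to\mathbb R$ be the inclusion. The derivative of $P$ at $0$ along $\iota$ is $-H(\mu)\ne0$. Hence there is a unique holomorphic function $\Lambda_\mu$ near $0$ with
$$P(\varphi+\Lambda_\mu(\varphi)\iota)=1,\qquad\Lambda_\mu(0)=0.$$
Define $\Lambda_\nu$ from $Q$ in the same way. The *order of contact* $\kappa$ is the largest $k$ such that $\Lambda_\mu-\Lambda_\nu=O(|\varphi|^{k+1})$, or $\infty$ if the functions coincide.

Since $\Lambda_\mu(\varphi+\lambda\iota)=\Lambda_\mu(\varphi)-\lambda$, adding a multiple of $\iota$ to $\varphi$ does not change $\Lambda_\mu-\Lambda_\nu$. Integrating along $\iota$ gives
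$$1-P=-\Lambda_\mu h_\mu,\qquad1-Q=-\Lambda_\nu h_\nu,\tag{2.2}$$
where $h_\mu,h_\nu$ are holomorphic with values $H(\mu),H(\nu)$ at $0$. So on the hypersurface $P=1$, the quantity $|1-Q|$ is comparable to $|\Lambda_\mu-\Lambda_\nu|$, and likewise with $P$ and $Q$ exchanged.

**Lemma 2.1.** *Condition 3 of Theorem 1.1 holds if and only if $\kappa\ge2$. In that case $W_\mu$ and $W_\nu$ have finite index in $W$.*

*Proof.* The real homomorphisms on $W$ are the restrictions of $\mathbb Q$-linear maps, and each is a multiple of $\iota$ plus one with $\mu[\varphi]=0$. Implicit differentiation gives $\Lambda_\mu(t\varphi)=-t\mu[\varphi]/H(\mu)+O(t^2)$. If $\mu[\varphi]=0$, it gives $\Lambda_\mu(t\varphi)=t^2\mu[\varphi^2]/2H(\mu)+O(t^3)$. The same formulas hold for $\nu$, and the first claim follows.

If a real $\varphi$ vanishes on $W_\mu$, then (1.1) gives $\nu[\varphi^2]=0$, so $\varphi$ vanishes on $W$. Thus $W_\mu$ has finite index, and by symmetry so does $W_\nu$. ∎

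**Example 2.2.** Let $\mu=(\frac12,\frac13,\frac16)$. Take a word of $k+1$ independent letters, conditioned to contain an even number of letters other than the most likely one. Let $\nu_k$ be the law of this word paired with an independent fair bit. With $X=\frac12e^{-\varphi(\ln2)}$ and $Z=P-X$, we have
$$Q=(X+Z)^{k+1}+(X-Z)^{k+1}.$$
On the curve $P=1$, this gives $Q-1=(2X-1)^{k+1}$. The tangent at $0$ is spanned by $\varphi(\ln2)=3$, $\varphi(\ln3)=-4$, so $2X-1$ has a simple zero along the curve. Therefore $\kappa=k$.

The target in the introduction is $\nu_2$. For this $\varphi$ we have $\mu[\varphi^2]=10$, $\nu_2[\varphi^2]=30$ and $H(\nu_2)=3H(\mu)$.

## 3. Basic Results

### 3.1 Return Times

Fix a reduction with efficiency 1 and a reachable state $s$ with finite mean return time. Let $(x_1,y_1),(x_2,y_2),\dots$ be the words read and emitted in successive excursions from $s$. These pairs are i.i.d. Put $T=|x_1|$, $m=\mathbb E|y_1|$ and $Y=y_1y_2\cdots$.

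**Lemma 3.1.** *We have $0<m<\infty$. Almost surely $\ell(x_1)=\ell(y_1)$, and each word $z$ occurs in $Y$ with frequency $\nu(z)$.*

*Proof.* Let $x_0$ lead from the start state to $s$ with output $y_0$. If $x$ leads from $s$ to $s$ with output $y$, then $\mu(x_0x^n)\le\nu(y_0y^n)$ for all $n$, so $\ell(y)\le\ell(x)$. In particular $|y_1|\le CT$ and $m<\infty$.

Condition on the input beginning with $x_0$, an event of positive probability. The output is then $y_0Y$, and it retains every almost sure property of an i.i.d. sequence with law $\nu$. This gives $m>0$ and the frequencies.

The strong law now gives $\mathbb E\ell(y_1)=mH(\nu)$, $\mathbb E\ell(x_1)=\mathbb ET\cdot H(\mu)$ and $O_n/n\to m/\mathbb ET$. Efficiency 1 therefore means $\mathbb E\ell(y_1)=\mathbb E\ell(x_1)$. As $\ell(y_1)\le\ell(x_1)$, the two are equal almost surely. ∎

The words $y_i$ need not belong to a prefix code, so optional stopping is not available on the output side. We use the frequencies instead.

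**Theorem 3.2.** *If $\mathbb ET^\alpha<\infty$ with $\alpha\ge1$, then $\kappa>2\alpha-1$.*

*Proof.* Fix a real $\varphi$ with $\nu[\varphi]=0$. Let $t\to0$ be real, let $r=t^2$, and let $\lambda\in[r,2r]$. Write $P,Q$ for their values at $it\varphi+\lambda\iota$, and for a word $z$ put
$$e(z)=\exp(-it\varphi(\ell(z))-\lambda\ell(z)).$$
Let $x=x_1$, $y=y_1$ and $n=|y|$, and let $z_{j,k}$ denote letters $j+1$ through $k$ of $z$. Define
$$U=\mathbb E\sum_{0\le k<T}e(x_{0,k}),\quad V=\mathbb E\sum_{0\le k<n}e(y_{0,k}),\quad V'=\mathbb E\sum_{0\le j<n}e(y_{j,n}),\quad J=\mathbb E\sum_{0\le j\le k<n}e(y_{j,k}).$$
By Lemma 3.1, $\mathbb Ee(x)$ and $\mathbb Ee(y)$ have a common value $\Phi$. Summing $e$ over all prefixes of $x_1x_2\cdots$ and taking expectations gives $1/(1-P)=U/(1-\Phi)$, that is,
$$1-\Phi=(1-P)U.\tag{3.1}$$

By Lemma 3.1 and the ergodic theorem, the expected number of occurrences of $z$ in $Y$ that begin inside $y_1$ is $m\nu(z)$. Multiply by $e(z)$, sum over $z$, and separate the occurrences that stop before the end of $y_1$. This gives
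$$\frac m{1-Q}=\mathbb E\sum_{0\le j<n}\sum_{k\ge j}e(Y_{j,k})=J+\frac{V'V}{1-\Phi}.$$
All sums converge absolutely because $\lambda>0$. Together with (3.1),
$$m(1-P)U=(1-Q)\bigl[(1-P)UJ+V'V\bigr].\tag{3.2}$$

We next replace each factor by a polynomial in $\lambda$. For $\gamma\ge0$ and $w\ge0$, the error in the Taylor polynomial of $e^{-\lambda w}$ of degree $\lfloor\gamma\rfloor$ is at most $C(\lambda w)^\gamma$, and it is $o(\lambda^\gamma)$ for fixed $w$. The sums in $U,V,V'$ have $O(T)$ terms, each of level $O(T)$. By dominated convergence, they differ from their Taylor polynomials of degree $\lfloor\alpha-1\rfloor$ by $o(r^{\alpha-1})$.

The sum in $J$ has $O(T^2)$ terms, so for $\alpha\ge2$ it differs from a polynomial by $o(r^{\alpha-2})$. For $\alpha<2$ the same holds with the zero polynomial, since
$$|J|\le C\,\mathbb E[n\min(n,1/\lambda)]=C\lambda^{\alpha-2}\,\mathbb E\bigl[n^\alpha\min\{(n\lambda)^{2-\alpha},(n\lambda)^{1-\alpha}\};\,n\ge1\bigr].$$
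In all cases $U,V,V'=O(1)$ and $J=O(1/r)$.

Let $\lambda_0=\Lambda_\nu(it\varphi)$, which is $O(r)$ because $\nu[\varphi]=0$. Let $D=|1-P(it\varphi+\lambda_0\iota)|$. On $[r,2r]$ we have $1-Q=O(r)$ and $1-P=O(r+D)$. Replace $P$ and $Q$ by their Taylor polynomials about $\lambda_0$ of degree $\lceil\alpha\rceil+1$. After all these replacements, the two sides of (3.2) differ by a polynomial $\Pi$ of bounded degree with
$$\sup_{[r,2r]}|\Pi|=o(r^{\alpha-1})(r+D).$$
Norms on polynomials of bounded degree are equivalent and $\lambda_0=O(r)$. Rescaling by $r$, we get the same bound for $|\Pi(\lambda_0)|$.

At $\lambda_0$, the polynomial replacing $1-Q$ vanishes and the one replacing $U$ tends to $\mathbb ET$. Hence $D=o(r^{\alpha-1})(r+D)$, so $D=o(|t|^{2\alpha})$. By (2.2), $(\Lambda_\mu-\Lambda_\nu)(it\varphi)=o(|t|^{2\alpha})$. Adding multiples of $\iota$ extends this to all real $\varphi$. So every Taylor term of $\Lambda_\mu-\Lambda_\nu$ of degree at most $2\alpha$ vanishes, and $\kappa+1>2\alpha$. ∎

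**Corollary 3.3.** *Suppose a reduction from $\mu$ to $\nu$ has efficiency 1. If it has bounded expected memory, then $\kappa\ge2$. If it has finitely many states, then $\kappa=\infty$.*

*Proof.* In the first case some finite set of states has probability at least $1/2$ at all times. Thus $\limsup_n\Pr(\sigma_n=s)>0$ for some $s$, which must be positive recurrent. Apply Theorem 3.2 with $\alpha=1$. In the second case a reachable recurrent state has a return time with all moments finite. ∎

### 3.2 Token Systems

Our protocols will keep two things: a summary of the past output, called the context, and a token holding information that has been read but not yet emitted.

A *context automaton* is a set $\mathcal T$ of binary strings with a transition map $(t,b)\mapsto t\cdot b$ for $b\in\Gamma$. We require that under i.i.d. letters of law $\nu$ it is irreducible and positive recurrent, and that $|t|$ has all moments finite under its stationary law $\pi$.

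A *token system* over $\mathcal T$ consists of functions $U_t,V_t:W\to\mathbb N$ that vanish at negative levels, with some $V_t\ne0$, such that
$$V_t(w)+\sum_{a\in\Sigma}U_t(w-\ell(a))=U_t(w)+\sum_{b\in\Gamma}V_{t\cdot b}(w-\ell(b))\tag{3.3}$$
for all $t$ and $w$, and such that for some $\varepsilon\in(0,1)$,
$$\sup_t\sum_w(U_t(w)+V_t(w))\,e^{-(1-\varepsilon)w}<\infty.\tag{3.4}$$

**Lemma 3.4.** *If a token system exists, then there is a reduction from $\mu$ to $\nu$ with efficiency 1 whose memory has every moment bounded.*

*Proof.* Take sets $\mathcal U_t$ of *reading tokens* and $\mathcal V_t$ of *writing tokens*, with $U_t(w)$ and $V_t(w)$ elements of level $w$. Write $w(z)$ for the level of a token $z$, and call $e^{-w(z)}$ its *mass*. Give the pair $(z,a)$ level $w(z)+\ell(a)$, and the pair $(b,z)$ level $\ell(b)+w(z)$. By (3.3) there are level-preserving bijections
$$\beta_t:\mathcal V_t\sqcup(\mathcal U_t\times\Sigma)\to\mathcal U_t\sqcup\{(b,z):b\in\Gamma,\ z\in\mathcal V_{t\cdot b}\}.$$

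*The protocol.* Define a *move* from a pair $(t,z)$ as follows. If $z$ is a writing token, compute $\beta_t(z)$. If it is a reading token, read a letter $a$ and compute $\beta_t(z,a)$. If the result is $z'\in\mathcal U_t$, go to $(t,z')$. If it is $(b,z')$, emit $b$ and go to $(t\cdot b,z')$.

Each move from a writing token either reaches a reading token or lowers the level by at least $\min_b\ell(b)$. So a reading token is reached within $O(1+w(z))$ moves. One step of the protocol runs from one reading token to the next.

By (3.4), each context has $O(e^L)$ tokens of level at most $L$. Numbering them in order of level, we can name $(t,z)$ with $O(1+|t|+w(z))$ bits.

*Start-up.* Let $m_t$ be the total mass of $\mathcal V_t$, and fix $t_0$ with $m_{t_0}>0$. The protocol first samples $z\in\mathcal V_{t_0}$ with probability $e^{-w(z)}/m_{t_0}$ by the interval algorithm [6], and then makes moves from $(t_0,z)$. That is, we assign the tokens consecutive subintervals of $[0,1)$ in order of level. The protocol stores its input, refining $[0,1)$ in the proportions $\mu$, until its interval lies inside that of a token.

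Let $\eta=\min_a\ell(a)$. After $n$ letters the interval has length at most $e^{-\eta n}$. There are $O(e^{\eta n/2})$ tokens of level at most $\eta n/2$, and the others have total mass $O(e^{-\varepsilon\eta n/2})$. So the duration of the start-up has an exponential tail.

*Correctness.* Start in context $t$ with each $z\in\mathcal V_t$ weighted by its mass, and run until the first emission. Trace $\beta_t$ backward from any element of its codomain. Each step back through $\mathcal U_t\times\Sigma$ lowers the level, so we arrive at a unique $z\in\mathcal V_t$ and a unique input word $x$, and $w(z)+\ell(x)$ is the level of that element.

Hence each reading token is visited with weight equal to its mass. These masses have a finite sum, so an emission occurs almost surely. Likewise, the outcome $(b,z')$ has weight $\nu(b)e^{-w(z')}$. It follows that $m_t=\sum_b\nu(b)m_{t\cdot b}$.

A bounded harmonic function on an irreducible recurrent chain is constant, so $m_t$ does not depend on $t$. The emitted letter therefore has law $\nu$, and given that letter, the new token is again distributed in proportion to mass. By induction the protocol is a reduction.

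*Memory.* The finite measure $\mathfrak m(t,z)=\pi(t)e^{-w(z)}$ is invariant under moves. Indeed, the flow into a reading token comes from its unique preimage, and the flow into a writing token $(t',z)$ is $\sum_{t\cdot b=t'}\pi(t)\nu(b)e^{-w(z)}=\mathfrak m(t',z)$. The restriction $\mathfrak m'$ of $\mathfrak m$ to reading tokens is therefore invariant under steps of the protocol. The function $\Psi=1+|t|+w(z)$ has all moments finite under $\mathfrak m$.

Consider the event that the start-up takes $i$ letters and the first reading token is reached $j$ moves later. Its probability is at most $Ce^{-c(i+j)}$. The law of $(t_0,z)$ is at most $C\mathfrak m$. By invariance, the law of $\sigma_n$ restricted to this event is at most $C\mathfrak m'$ for every $n\ge i$.

By Cauchy–Schwarz, the event contributes at most $C_ke^{-c(i+j)/2}$ to $\mathbb E\Psi(\sigma_n)^k$, which is summable over $i$ and $j$. An unfinished start-up contributes $O(n^ke^{-cn})$ to $\mathbb E|\sigma_n|^k$. So all moments of the memory are bounded.

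*Efficiency.* After the start-up, each step changes $\ell(\text{input})-\ell(\text{output})$ by exactly the change in the token's level. This difference is therefore bounded in probability. Almost surely $\ell(\text{input})/n\to H(\mu)$ and $\ell(\text{output})/O_n\to H(\nu)$, so the efficiency is 1. ∎

## 4. Reductions

In §§4.1–4.3 we assume $\kappa\ge2$ and construct a token system. In §4.4 we construct restart protocols.

Put $B=8^8$. For §§4.1–4.3 we replace $\nu$ by its distribution on blocks of a fixed length, so that every letter has probability at most $1/4B$. We keep the same $W$. The replacement raises $Q$ to a power, so it does not change $\Lambda_\nu$. A reduction to the block distribution is also a reduction to $\nu$, with the same efficiency.

### 4.1 An Approximate Solution

Let $\varphi_1,\dots,\varphi_d$ be a basis of the real homomorphisms on $W$ with $\mu[\varphi]=0$. By Lemma 2.1 the form $\mu[\varphi^2]/H(\mu)$ is positive definite, and we take the basis orthonormal. Put $\bar w=(\varphi_1(w),\dots,\varphi_d(w))$. The map $w\mapsto(w,\bar w)$ embeds $W$ as a lattice in $\mathbb R^{1+d}$. For $w\ge1$, let
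$$\rho(w)=(\sqrt w+|\bar w|)^{-d-1/2}.$$

**Lemma 4.1.** *There is a real function $G$ on the levels $w\ge1$ such that, with $K(w)=G(w)-\sum_b\nu(b)G(w-\ell(b))$, all sufficiently large $w$ satisfy*
$$G(w)=\sum_a\mu(a)G(w-\ell(a)),\qquad c\rho(w)\le G(w)\le Cw^{1/4}\rho(w),\qquad|K(w)|\le Cw^{-5/4}\rho(w).$$

*Proof.* If $d=0$, take $G=1$. Otherwise, for small $\xi\in\mathbb R^d$ put $\varphi_\xi=i\sum_j\xi_j\varphi_j$ and
$$\lambda(\xi)=\Lambda_\mu(\varphi_\xi)=-|\xi|^2/2+O(|\xi|^3).$$
Let $\chi$ be a smooth, real, even cutoff that equals 1 near $0$ and is supported in a small ball on which $\operatorname{Re}\lambda(\xi)\le-|\xi|^2/4$. For $s\ge1$ and $z\in\mathbb R^d$, define
$$k_s(z)=(2\pi)^{-d}\int\chi(\xi)e^{i\xi\cdot z+s\lambda(\xi)}\,d\xi,\qquad f(z)=(1+|z|)^{-d-1/2},$$
and let $G(w)=(f*k_w)(\bar w)$. This is real because $\lambda(-\xi)$ is the conjugate of $\lambda(\xi)$.

The first assertion follows from $P(\varphi_\xi+\lambda(\xi)\iota)=1$. Similarly $K(w)=(f*k'_w)(\bar w)$, where $k'_s$ has the extra factor $1-Q(\varphi_\xi+\lambda(\xi)\iota)$ in its integrand. Since $\kappa\ge2$, this factor is $O(|\xi|^3)$.

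Substitute $\xi=\zeta/\sqrt s$. On the support of $\chi$, the function $s\lambda(\xi)+|\zeta|^2/2$ and each of its $\zeta$-derivatives are $O(s^{-1/2}(1+|\zeta|)^3)$. Consequently each $\zeta$-derivative of
$$\sqrt s\,\bigl(\chi e^{s\lambda}-e^{-|\zeta|^2/2}\bigr)\qquad\text{and}\qquad s^{3/2}\chi\,(1-Q)\,e^{s\lambda}$$
is bounded by a polynomial times $e^{-|\zeta|^2/4}$, uniformly in $s$.

Let $\gamma_s$ be the centered Gaussian density with covariance $sI$, and let $D_s(z)=s^{-d/2}(1+|z|/\sqrt s)^{-d-1}$. Integration by parts gives
$$|k_s-\gamma_s|\le Cs^{-1/2}D_s,\qquad|k'_s|\le Cs^{-3/2}D_s,$$
and clearly $\gamma_s\le CD_s$. It remains to note that
$$(f*\gamma_s)(z)\ge c(\sqrt s+|z|)^{-d-1/2},\qquad(f*D_s)(z)\le Cs^{1/4}(\sqrt s+|z|)^{-d-1/2}.$$
For the first bound, restrict $\gamma_s$ to the ball of radius $\sqrt s$. For the second, use $D_s\le s^{-d/2}$ when $|z|\le\sqrt s$. When $|z|>\sqrt s$, split the integral according to which of the two factors has an argument of size at least $|z|/2$.

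Thus $G(w)=(f*\gamma_w)(\bar w)+O(w^{-1/4}\rho(w))$, and all the stated bounds follow. ∎

### 4.2 Correcting the Error

The function $G$ has the mean value property for $\mu$, and has it for $\nu$ up to the error $K$. We remove this error by letting the function depend on a context.

**Lemma 4.2.** *There are a context automaton $\mathcal T$ and functions $F_t$, $t\in\mathcal T$, such that for all $w$ above a threshold independent of $t$,*
$$\tfrac12G(w)\le F_t(w)\le2G(w),\tag{4.1}$$
$$F_t(w)=\sum_a\mu(a)F_t(w-\ell(a))=\sum_b\nu(b)F_{t\cdot b}(w-\ell(b)).\tag{4.2}$$

*Proof.* A context will be a finite list of *particles*, initially empty. Each particle has a weight $M\ge0$ and a displacement $S\in W$. Just before each letter $b$ is processed, a particle is born with $M=1$ and $S=0$. Every displacement then increases by $\ell(b)$, and every weight is updated so that its average over $b\sim\nu$ is unchanged. Contexts are recorded after this update. Define
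$$F_t(w)=G(w)+\sum_{\text{particles of }t}M\,K(w+S).\tag{4.3}$$

The first equality in (4.2) holds because $F_t$ is a combination of translates of $G$. For the second,
$$\sum_b\nu(b)F_{t\cdot b}(w-\ell(b))=\sum_b\nu(b)G(w-\ell(b))+K(w)+\sum_{\text{particles of }t}M\,K(w+S)=F_t(w),$$
where the term $K(w)$ comes from the newborn particle. We must choose the weights so that few particles are alive on average and (4.1) holds for *every* context.

*Stages and lotteries.* Choose disjoint sets $\Gamma_0,\dots,\Gamma_B\subseteq\Gamma$, each of probability between $1/4B$ and $1/2B$. Some letter $b_0$ lies in none of them. Put $L_k=B^k$, and measure time in letters.

A newborn particle enters stage 1. A particle entering stage $k$ joins a pending stage-$k$ *lottery* if one is at least $L_k$ steps away. Otherwise it schedules a new one $2L_k$ steps away. It receives the least ticket number $j$ not yet issued for that lottery.

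Let $D\in[L_k,2L_k]$ be the time until its lottery, and let $b_1,\dots,b_D$ be the intervening letters. The particle *wins* if
$$\Bigl|\sum_{i\le n}\overline{\ell(b_i)}\Bigr|\le C_0\sqrt{L_k}\ \text{ for all }n<D,\qquad\text{and}\qquad b_D\in\Gamma_j.\tag{4.4}$$
At the lottery, a winner enters stage $k+1$ and all other participants are deleted.

Stage-$k$ lotteries are more than $L_k$ steps apart, and each has at most one winner. By induction, entries to stage $k$ are at least $L_{k-1}$ steps apart. So a lottery has at most $B+1$ participants and the tickets suffice. A stage holds at most $2B+1$ particles at any time.

The summands in (4.4) have mean zero by (1.1). By Kolmogorov's inequality we can fix $C_0$ so that the first condition has probability at least $1/2$ for all $k$. Given the history up to entry, the probability of winning then lies in $[1/8B,1/2B]$. During its stay in a stage, we give a particle the weight
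$$M=(\text{weight on entry})\cdot\frac{\Pr(\text{win}\mid\text{letters so far})}{\Pr(\text{win}\mid\text{letters up to entry})}.$$
This is a martingale, as required, and a particle has weight 0 when it is deleted.

*The bound (4.1).* A particle in stage $k$ has $M\le(8B)^k=L_k^{9/8}$. It has seen at least $L_{k-1}$ letters, so $S\ge cL_k$. If $M\ne0$, summing (4.4) over its stages gives $|\bar S|\le C\sqrt{L_k}\le C\sqrt S$. Hence
$$\sqrt w+|\bar w|\le C\bigl(\sqrt{w+S}+|\bar w+\bar S|\bigr),$$
so that $\rho(w+S)\le C\rho(w)$. By Lemma 4.1,
$$|F_t(w)-G(w)|\le C\,G(w)\sum_{k\ge1}L_k^{9/8}(w+L_k)^{-5/4}.$$
The sum tends to 0 as $w\to\infty$, which proves (4.1).

*The size of a context.* For each particle we record the durations and tickets of its stages, the time and displacement accumulated in the current stage, its total displacement, and whether the bound in (4.4) has been violated. These records determine the weights, the pending lotteries and the update.

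A particle in stage $k$ is at most $4L_k$ steps old, so its record takes $O(k^2)$ bits. A context whose highest occupied stage is $k$ takes $O(k^3)$ bits. A given particle reaches stage $k$ with probability at most $(2B)^{1-k}$. At any time, therefore,
$$\Pr(\text{stage }k\text{ is occupied})\le4L_k(2B)^{1-k}=8B\cdot2^{-k}.\tag{4.5}$$
In particular the laws of the contexts are tight, so some reachable context is positive recurrent. Let $\mathcal T$ be its communicating class, which is closed under transitions.

The chain enters $\mathcal T$ with positive probability. Averaging (4.5) over time and applying Fatou's lemma gives the bound $C2^{-k}$ under the stationary law of $\mathcal T$. So $|t|$ has all moments finite, and $\mathcal T$ is a context automaton. ∎

### 4.3 $\kappa\ge2$ ⇒ Bounded Expected Memory

It remains to cut the functions $F_t$ off at low levels and round them to integers. For a large constant $R$, put
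$$h(w)=w-2(d+1)\ln(R+|\bar w|),\qquad\theta(w)=\begin{cases}2-e^{-h(w)/2},&h(w)\ge0,\\0,&h(w)<0.\end{cases}$$
If $R$ is large, then $h(w)-h(w-\ell(a))$ lies between $\ell(a)/2$ and $2\ell(a)$ for every letter $a$ of either alphabet. So whenever $h(w)\ge0$,
$$ce^{-h(w)/2}\le\theta(w)-\theta(w-\ell(a))\le Ce^{-h(w)/2},$$
with constants independent of $R$. Such a $w$ is at least $2(d+1)\ln R$, so we may assume that Lemmas 4.1 and 4.2 apply at $w$ and at each $w-\ell(a)$.

Let $X_t(w)=e^w\theta(w)F_t(w)$, taken to be 0 when $h(w)<0$. By (4.1) and (4.2), when $h(w)\ge0$ both of the differences
$$X_t(w)-\sum_aX_t(w-\ell(a)),\qquad X_t(w)-\sum_bX_{t\cdot b}(w-\ell(b))\tag{4.6}$$
lie between two positive constant multiples of
$$e^{w-h(w)/2}G(w)=e^{w/2}(R+|\bar w|)^{d+1}G(w)\ge c\,e^{w/2}w^{-(d+1)/2}.$$
Fix $R$ so large that both differences are at least 2 whenever $h(w)\ge0$. Put $N_t=\lfloor X_t\rfloor$ and
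$$V_t(w)=N_t(w)-\sum_aN_t(w-\ell(a)),\qquad U_t(w)=N_t(w)-\sum_bN_{t\cdot b}(w-\ell(b)).$$

**Lemma 4.3.** *The functions $U_t,V_t$ form a token system.*

*Proof.* They vanish when $h(w)<0$. When $h(w)\ge0$, rounding lowers the differences (4.6) by less than 1 and raises them by at most the size of an alphabet. So there $U_t(w)$ and $V_t(w)$ are positive integers, bounded by $Ce^{w-h(w)/2}G(w)$.

Both sides of (3.3) equal $N_t(w)-\sum_{a,b}N_{t\cdot b}(w-\ell(a)-\ell(b))$.

Finally, Lemma 4.1 gives $G(w)\le C_\varepsilon e^{\varepsilon w}(R+|\bar w|)^{-d-1/2}$. The sum in (3.4) is therefore at most
$$C\sum_{h(w)\ge0}e^{-(1/2-2\varepsilon)h(w)}(R+|\bar w|)^{4\varepsilon(d+1)-d-1/2}.$$
Each unit cube in the coordinates $(h(w),\bar w)$ contains a bounded number of points of $W$. So the sum converges for $\varepsilon<1/8(d+1)$. ∎

*Proof of Theorem 1.1.* Condition 2 implies condition 1. Condition 1 implies condition 3 by Corollary 3.3 and Lemma 2.1. Condition 3 implies condition 2 by Lemmas 2.1, 4.3 and 3.4. ∎

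### 4.4 $\kappa>2\alpha-1$ ⇒ Restart with Finite $\alpha$th Moment

Let $\alpha\ge1$ and $\beta=\alpha-1$, and fix an integer $k$ with $2\alpha-1<k\le\kappa$. Then $k\ge2$, so $W_0=W_\mu\cap W_\nu$ has finite index in $W$.

Call a nonempty input word a *block* if its level lies in $W_0$ and no shorter nonempty prefix has this property. The length of a block is the return time of a random walk on a finite group. So the blocks form an exhaustive prefix code whose length has an exponential tail. Let $p$ be the law of the level of a block.

The support of $p$ generates $W_0$. Indeed, let $j=[W:W_0]$ and $\ell(x)-\ell(x')\in W_0$. This element equals $\ell(x(x')^{j-1})-\ell((x')^j)$, and both of these words are concatenations of blocks. Define output blocks and their law $q$ in the same way.

We work with convolution on $W_0$, writing $\delta_0$ for the unit mass at 0 and $\|\cdot\|$ for the $\ell^1$ norm. Put
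$$\mathcal G=\sum_{n\ge0}p^{*n},\qquad N=(\delta_0-q)*\mathcal G.$$
Both are supported on nonnegative levels, and $\mathcal G\le1$ because the walk is strictly increasing.

**Lemma 4.4.** *We have $\sum_w|N(w)|(1+w)^\beta<\infty$. Moreover, there is a summable $g$ with $g\ge\delta_0$ and $N*g\ge\delta_0$.*

*Proof.* Fix a basis $(e_i)$ of $W_0$, let $|w|_1$ be the corresponding norm, and let $\Delta_i=\delta_{e_i}-\delta_0$. Let $\mathcal A$ be the algebra of functions decaying exponentially in $|w|_1$, and write $\hat f(\varphi)=\sum_wf(w)e^{-\varphi(w)}$.

As in (3.1), $1-\hat p$ is $1-P$ times a holomorphic function that is positive at 0, and similarly for $q$. By (2.2),
$$1-\hat q=(1-\hat p)\,\omega+O(|\varphi|^{k+1}),$$
where $\omega$ is holomorphic, real for real $\varphi$, and positive at 0. The $\hat\Delta_i$ are local coordinates, so some finitely supported real $f_0$ has $\hat f_0=\omega+O(|\varphi|^{k+1})$. Then
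$$f_1=(\delta_0-q)-(\delta_0-p)*f_0\in\mathcal A$$
satisfies $\hat f_1=O(|\varphi|^{k+1})$, and $N=f_0+f_1*\mathcal G$.

Telescoping along lattice paths writes any element of $\mathcal A$ as a multiple of $\delta_0$ plus $\sum_i\Delta_i*a_i$ with $a_i\in\mathcal A$. Iterating, we see that $f_1$ is a finite sum of terms $\Delta_{i_1}*\dots*\Delta_{i_{k+1}}*a$ with $a\in\mathcal A$.

Let $\tilde p=(\delta_0+p)/2$, so that $\mathcal G=\frac12\sum_n\tilde p^{*n}$. For $z$ in the support of $p$, the law $\tilde p$ is a mixture with $(\delta_0+\delta_z)/2$ as one component. Conditioning on the number of steps drawn from that component gives
$$\|(\delta_z-\delta_0)*\tilde p^{*n}\|=O(n^{-1/2}).$$
The triangle inequality extends this to each $z\in W_0$. Splitting the $n$ steps into $k+1$ groups gives $\|f_1*\tilde p^{*n}\|=O(n^{-(k+1)/2})$.

By the exponential tails, inserting the weight $(1+|w|)^\beta$ costs only a factor $O(n^\beta)$. The resulting series converges because $(k+1)/2-\beta>1$. This proves the first claim, and shows that $n_0=\sum_wN(w)$ equals $\omega(0)>0$.

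Now write $N=N'+N''$ with $N'$ finitely supported and $\|N''\|<n_0/4$. For large $R$, the function $\psi(w)=e^{-|w|_1/R}$ satisfies $N'*\psi\ge(n_0/2)\psi$. Put
$$g=\psi*\sum_{j\ge0}(4|N''|/n_0)^{*j}.$$
Then $g$ is positive and summable, and $|N''|*g\le(n_0/4)g$. Hence $N*g\ge(n_0/4)g$, and a multiple of $g$ has the required properties. ∎

The protocol is obtained by greedy matching. Declare the empty input and output words *open*, and process the positive levels of words in increasing order. The *candidates* at level $w$ are the words of level $w$ that consist of an open word followed by one block. Pair input candidates with output candidates until one side is exhausted, and declare the remaining candidates open.

Let $u(w)$ and $v(w)$ be the total probabilities of the open input and output words of level $w$. By construction,
$$u-v=p*u-q*v,\qquad\min(u,v)=\delta_0.\tag{4.7}$$
In particular $u=N*v$.

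**Lemma 4.5.** *If $v'$ is summable, $v'\ge\delta_0$ and $N*v'\ge\delta_0$, then $\|v\|\le\|v'\|$.*

*Proof.* Let $f=\mathcal G*v$ and $f'=\mathcal G*v'$. Then $f-p*f=v$ and $f-q*f=u$. By (4.7) and the hypotheses,
$$f=\delta_0+\max(p*f,\,q*f),\qquad f'\ge\delta_0+\max(p*f',\,q*f').$$
The support of $f$ is finite below every bound and $f'\ge0$. Induction on the level gives $f\le f'$.

Let $Z(L)=\sum_{w\le L}\mathcal G(w)$. By the Markov property, every closed interval of length $L$ has $\mathcal G$-mass at most $Z(L)$. Summing $f\le f'$ over $[0,L]$ gives
$$\sum_wv(w)Z(L-w)\le\|v'\|Z(L).$$
For fixed $w\ge0$ we have $Z(L)-Z(L-w)\le Z(w)$, while $Z(L)\to\infty$. Divide by $Z(L)$ and apply Fatou's lemma. ∎

**Lemma 4.6.** $\sum_wu(w)(1+w)^\beta<\infty$.

*Proof.* Since $u=N*v$, Lemma 4.4 reduces the claim to the same bound for $v$. Taking $v'=g$ in Lemma 4.5 shows that $\|v\|<\infty$, which settles the case $\beta=0$.

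For real $L\ge0$, let $v_L$ be the restriction of $v$ to levels at most $L$, and let $r_L$ be the restriction of $|N*v_L|$ to levels above $L$. On levels at most $L$ we have $N*v_L=u$. So $v'=v_L+g*r_L$ satisfies the hypotheses of Lemma 4.5, and
$$\sum_{w>L}v(w)\le\|g\|\sum_{w\le L<w+z}v(w)|N(z)|.$$
Integrate this against $d\tau(L)$, where $\tau(L)=\min(1+L,R)^\beta$ and $R\ge1$. We obtain
$$\sum_wv(w)\tau(w)\le\|v\|+\sum_wv(w)\tau(w)\epsilon(w),\qquad\epsilon(w)=\|g\|\sum_z|N(z)|\Bigl[\Bigl(1+\frac z{1+w}\Bigr)^\beta-1\Bigr].$$
By Lemma 4.4, $\epsilon(w)$ is finite and decreases to 0. The terms with $\epsilon(w)\le1/2$ can be absorbed on the left, and the others are bounded independently of $R$. Let $R\to\infty$. ∎

*Proof of Theorem 1.2.* Condition 2 implies condition 1, which implies condition 3 by Theorem 3.2. Assume condition 3, and let $A$ and $A'$ be the sets of paired input and output words. Both are prefix codes.

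The expected number of blocks read before reaching $A$ is $\|u\|<\infty$, so $A$ is exhaustive. Paired words have equal probabilities, so $A'$ is exhaustive too. The restart protocol that sends each word of $A$ to its partner emits independent words of $A'$ with their $\nu$-probabilities. It is therefore a reduction from $\mu$ to $\nu$.

Let $x$ be the word read in one round. Telescoping over its open prefixes gives
$$\mathbb E(1+\ell(x))^\alpha=1+\sum_{w,z}u(w)p(z)\bigl[(1+w+z)^\alpha-(1+w)^\alpha\bigr]\le1+C\sum_wu(w)(1+w)^\beta.$$
By Lemma 4.6, $\mathbb E|x|^\alpha<\infty$. If $y$ is the partner of $x$, Wald's identity gives
$$H(\mu)\,\mathbb E|x|=\mathbb E\ell(x)=\mathbb E\ell(y)=H(\nu)\,\mathbb E|y|.$$
By the strong law, the efficiency is 1. ∎

**Corollary 4.7.** *A restart protocol reducing $\mu$ to $\nu$ with efficiency 1 and bounded expected memory exists if and only if $\kappa\ge4$.*

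*Proof.* Let $T$ be the round length. The sum of $\mu(x)(1+|x|)$ over the states $x$ equals $\mathbb E[T(T+1)/2]$.

If $\kappa\ge4$, Theorem 1.2 provides a protocol with $\mathbb ET^2<\infty$. Name each state $x$ with $O(1+|x|)$ bits. Since $\Pr(\sigma_n=x)\le\mu(x)$, the expected memory is bounded.

Conversely, bounded expected memory makes the state chain positive recurrent, as in Corollary 3.3. Its stationary law is $\pi(x)=\mu(x)/\mathbb ET$. By Fatou's lemma and (2.1), $H(\pi)<\infty$. Hence $\sum_x\mu(x)\ell(x)<\infty$ and $\mathbb ET^2<\infty$. Theorem 3.2 gives $\kappa>3$. ∎

**Example 4.8.** The pair $\mu,\nu_2$ of Example 2.2 can be converted in either direction with efficiency 1 and with every moment of the memory bounded. Yet in every such protocol, each reachable state has a return time with infinite moment of order $3/2$. No finite-state protocol for this pair has efficiency 1, and every restart protocol with efficiency 1 has unbounded expected memory.

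## 5. Conclusion

For known i.i.d. processes on finite alphabets, a mean and a covariance decide whether efficiency 1 can be attained in bounded expected memory. The higher invariants decide which moments of order at least 1 a return time can have.

Our construction has large constants, and we have not bounded the time or scratch space needed to compute a transition. It would be useful to have an efficient version for rational distributions, and one in which the expected wait for output is bounded over all states. A version of Theorem 1.1 for Markov sources is another natural goal.

### 5.1 Discussion: States and Trees

Kozen and Soloviev argue for describing protocols by state transition systems instead of trees. The gap between Theorem 1.1 and Corollary 4.7 gives quantitative support for that view.

A restart protocol walks down a tree and holds its whole input until the round ends. When $\kappa$ is 2 or 3, efficiency 1 forces rounds so long that this takes unbounded expected memory. A general protocol cannot avoid long excursions either, by Theorem 3.2. It can, however, keep emitting during them, and the particles of §4.2 track a stretch of $n$ letters with a number of bits polynomial in $\log n$.

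## References

[1] R. V. Chacon and D. S. Ornstein. A general ergodic theorem. *Illinois J. Math.* 4 (1960).

[2] T. L. Draper and F. A. Saad. Efficient online random sampling via randomness recycling. *Proc. SODA* (2026), 2473–2511.

[3] T. L. Draper and F. A. Saad. Space–entropy lower bounds for random sampling. arXiv:2607.14503 (2026).

[4] J. Duda. Asymmetric numeral systems. arXiv:0902.0271 (2009).

[5] P. Elias. The efficient construction of an unbiased random sequence. *Ann. Math. Statist.* 43 (1972).

[6] T. S. Han and M. Hoshi. Interval algorithm for random number generation. *IEEE Trans. Inform. Theory* 43 (1997).

[7] N. Harvey and Y. Peres. An invariant of finitary codes with finite expected square root coding length. *Ergodic Theory Dynam. Systems* 31 (2011). arXiv:math/0309120.

[8] H. Kahn. Use of different Monte Carlo sampling techniques. RAND Corporation (1955).

[9] D. E. Knuth and A. C. Yao. The complexity of nonuniform random number generation. In *Algorithms and Complexity: New Directions and Recent Results*, Academic Press (1976).

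[10] D. Kozen and M. Soloviev. Coalgebraic tools for randomness-conserving protocols. arXiv:1807.02735 (2018).

[11] B. Marcus and S. Tuncel. The weight-per-symbol polytope and scaffolds of invariants associated with Markov chains. *Ergodic Theory Dynam. Systems* 11 (1991).

[12] W. Parry. A finitary classification of topological Markov chains and sofic systems. *Bull. London Math. Soc.* 9 (1977).

[13] W. Parry. Finitary isomorphisms with finite expected code lengths. *Bull. London Math. Soc.* 11 (1979).

[14] H. Rost. The stopping distributions of a Markov process. *Invent. Math.* 14 (1971).

[15] S. Tuncel. Conditional pressure and coding. *Israel J. Math.* 39 (1981).
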